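\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\I{\mathbb I}
\def\HH{\mathcal H}
\def\cA{\mathcal A}
\def\cB{\mathcal B}
\def\cC{\mathcal C}
\def\cP{\mathcal P}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\unit}{unit}

\title{Self-Tuning Ratio Stepsizes Are Near-Optimal for Randomly Rotated Strongly Monotone Inclusions in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the choice of stepsizes for the inclusion $0\in Ax+Q^TB_0Qx$, where $Q$ is a uniformly random orthogonal matrix on each of $r$ blocks of variables. The operators $A$ and $B_0$ are strongly monotone and Lipschitz, but need not be linear, separable or gradients. We show that the choice of stepsizes reduces to a monotone inclusion in $2r$ variables. The stepsizes are the coordinatewise primal-to-dual ratios of its solution, and a logarithmic number of resolvent evaluations finds them. For every fixed $k$, and with probability tending to one as the blocks grow, $k$ steps of a normalized Peaceman-Rachford iteration with these stepsizes then have at most $\sqrt2$ times the error of any $k$-round algorithm, plus a prescribed tolerance. The competitor may know $A$ and $B_0$ and may evaluate sublinearly many resolvents per round, with arbitrary blockwise stepsizes. Averaging $M$ runs lowers the factor to $\sqrt{1+1/M}$. The ratio targeted by a known heuristic for the Douglas-Rachford method lies asymptotically between our two stepsizes. By regularization, the comparison extends to $\min f(x)+g(Kx)$ with $f$ strongly convex, $g$ convex, $K$ bi-orthogonally invariant and a bounded primal-dual solution.
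\end{abstract}

\noindent\textbf{Keywords:} Douglas-Rachford method, Peaceman-Rachford method, adaptive stepsizes, primal-dual method, average-case complexity

\smallskip
\noindent\textbf{AMS classification:} 47H05, 65K05, 90C25, 60B20

\section{Introduction}

A stepsize rule for a splitting method should converge, and it should also find stepsizes that are good for the problem at hand. Lorenz, Marquardt and Naldi \cite{LMN} address the first requirement for the primal-dual Douglas-Rachford (DR) method. Their rule steers each stepsize towards the norm of a variable divided by the norm of a subgradient. It is motivated by an eigenvalue bound for linear problems, and it does well in experiments, one of which uses a random matrix. Here we address the second requirement. For operators in random relative position, we show that suitable primal-to-dual ratios compete with every other stepsize rule, and with every other way of using the same resolvents.

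Let $\HH=\R^{n_1}\times\dots\times\R^{n_r}$ carry the Euclidean norm and put $n=\min_b n_b$. The blocks of $x\in\HH$ are $x_1,\dots,x_r$. A vector $t\in\R^r$ acts on $\HH$ by $(tx)_b=t_bx_b$, and products and quotients in $\R^r$ are taken componentwise. For $t>0$ we write $J_{tA}=(\I+tA)^{-1}$. We consider the problem
\begin{equation}\label{problem}
\text{find }x\in\HH\text{ with }0\in Ax+Bx,\qquad B=Q^TB_0Q,\quad Q=\diag(Q_1,\dots,Q_r),
\end{equation}
where the $Q_b$ are independent Haar distributed orthogonal matrices.

The primal-dual splitting of $\min f(x_1)+g(Kx_1)$ used in \cite{OV,LMN} has this form if $K=U\Sigma V^T$ with independent Haar matrices $U,V$. Take $r=2$ and
\begin{equation}\label{pd}
A=\begin{bmatrix}\partial f&0\\0&\partial g^*\end{bmatrix},\qquad
B_0=\begin{bmatrix}0&\Sigma^T\\-\Sigma&0\end{bmatrix},\qquad Q=\diag(V^T,U^T).
\end{equation}
If $x^*$ is a solution and $a^*\in Ax^*\cap(-Bx^*)$, the rule of \cite{LMN} aims at the stepsizes
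\begin{equation}\label{heuristic}
t_b=\|x_b^*\|/\|a_b^*\|.
\end{equation}

We first treat the following class of operators and return to \eqref{pd} in Section \ref{sec-pd}.

\begin{definition}[Regular operator]
Let $0<\sigma\le\frac12$. A map $A:\HH\to\HH$ is \emph{$\sigma$-regular} if
\[
\langle x-\tilde x,Ax-A\tilde x\rangle\ge\sigma\big(\|x-\tilde x\|^2+\|Ax-A\tilde x\|^2\big)\quad\text{for all }x,\tilde x,
\]
and $\|x\|^2+\|Ax\|^2\le1$ for at least one $x$.
\end{definition}

Every strongly monotone Lipschitz map satisfies the first condition for some $\sigma$. The second one fixes the unit of length. If $A$ and $B_0$ are $\sigma$-regular, then \eqref{problem} has a unique solution $x^*$, and we put $a^*=Ax^*$.

\begin{definition}[$k$-round algorithm]\label{def-alg}
A \emph{$k$-round algorithm} knows $A$ and $B_0$. It may use randomness independent of $Q$ and arbitrary measurable computations. In each of $k$ rounds it first selects up to $N$ vectors and receives their images under $Q$, and then selects up to $N$ vectors and receives their images under $Q^T$. Here $N=o(n)$. At the end it returns some $\hat x\in\HH$.
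\end{definition}

Since $J_{tB}=Q^TJ_{tB_0}Q$, one round suffices to evaluate $N$ resolvents of $B$ with arbitrary stepsizes $t\in\R^r_{>0}$. The class therefore contains $k$ steps of the DR method with any rule for such stepsizes, with any relaxation, momentum or restarts. It also contains parallel runs over a whole grid of stepsizes which exchange information after each step.

Throughout, $n\to\infty$ while $r$, $\sigma$, all tolerances and all numbers of steps and runs stay fixed. The operators may depend on $n$ in any way. The symbol $o(1)$ denotes numbers, vectors or matrices whose (operator) norm tends to zero in probability. \emph{With high probability} means with probability tending to one. As the sequence of operators is arbitrary, the statements hold uniformly over the operators.

\subsection{Related works}

The ratio heuristic is due to Lorenz and Tran-Dinh \cite{LT} and was extended to two stepsizes in \cite{LMN}. Convergence under varying stepsizes is also studied in \cite{ABDT}. Stepsizes that optimize worst-case bounds are derived in \cite{GB}, and further adaptive schemes appear in \cite{XFG,ZGU}. Average-case optimal methods for quadratic problems are constructed in \cite{PS}.

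The closest earlier work is on vector and orthogonal approximate message passing \cite{RSF,MP}. These methods are Peaceman-Rachford iterations with different stepsizes for the two operators, as observed in \cite{FSRS,MKTVZ}. From this literature we take the idea of making the output of each resolvent orthogonal to its input, and the analysis by conditioning on a Haar matrix. Non-separable maps are treated in \cite{FPRSS}. Iterating at a fixed point of the scalar parameters goes back to Bolthausen \cite{Bo}. Gerbelot, Abbara and Krzakala \cite{GAK} use such iterations for separable convex problems with bi-orthogonally invariant matrices, and assume that their parameter equations have a unique solution. We show that, in our setting, the parameter equations form a strongly monotone inclusion. This gives existence, uniqueness and a fast black-box solver. For Gaussian matrices, a reduction to a low-dimensional convex-concave problem is known from \cite{TAH}.

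Optimality results for message passing are proved in \cite{CMW,MW,DLM}. They concern the estimation of a planted signal by structured classes of iterations, and the optimal method is built from the distribution of the data. Our lower bound uses orthogonalization in the spirit of \cite{MW}. It concerns the solution of an inclusion and holds for arbitrary algorithms. The method that matches it is the same for all $\sigma$-regular operators.

\subsection{Paper organization and contribution}

Section \ref{sec-reduced} associates with two regular operators a monotone inclusion in $2r$ variables and shows that it has exactly one solution. Section \ref{sec-orth} compares a general class of iterations with arbitrary $k$-round algorithms.

Section \ref{sec-method} contains the method and the main result, Theorem \ref{main}. Given $\sigma$ and $\varepsilon$, the method spends $O(r\log\frac{r}{\sigma\varepsilon})$ resolvent evaluations on finding its stepsizes. For $\sigma$-regular $A$ and $B_0$, its $k$-th iterate then satisfies
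\[
\|x_b^k-x_b^*\|\le\sqrt2\,\|\hat x_b-x_b^*\|+\varepsilon
\]
with high probability, for every block $b$ and every $k$-round algorithm. Corollary \ref{cor-ratio} relates the stepsizes to \eqref{heuristic}, and Corollary \ref{cor-pd} treats primal-dual problems with strongly convex $f$.

\section{The reduced inclusion and its solution}\label{sec-reduced}

In this section $A$ and $B_0$ are $\sigma$-regular, and no limit is taken. A \emph{Gaussian vector} is a random $\xi\in\HH$ with independent blocks $\xi_b\sim\mathcal N(0,\I/n_b)$, so that $\E\|\xi_b\|^2=1$. We write points of $\R^{4r}$ as $p=(\alpha,\beta,u,v)$, with Euclidean norm $|p|$, and define
\[
q(p)=\sum_{b=1}^r(\alpha_bu_b-\beta_bv_b)=\tfrac12\langle Sp,p\rangle,\qquad S(\alpha,\beta,u,v)=(u,-v,\alpha,-\beta).
\]

\begin{definition}[Reduced graphs]\label{def-reduced}
For $t\in\R^r_{>0}$ and $\tau\in\R^r$ let $x=J_{tA}(\tau\xi)$, and let $p_A(t,\tau)$ be the point with
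\begin{equation}\label{pA}
\alpha_b=\E\langle x_b,\xi_b\rangle,\quad \beta_b=\big(\E\|x_b-\alpha_b\xi_b\|^2\big)^{1/2},\quad \alpha+tu=\tau,\quad \beta=tv.
\end{equation}
Similarly, let $x=J_{t'B_0}(\tau'\xi)$, and let $p_B(t',\tau')$ be the point with
\begin{equation}\label{pB}
\beta_b=\E\langle x_b,\xi_b\rangle,\quad \alpha_b=\big(\E\|x_b-\beta_b\xi_b\|^2\big)^{1/2},\quad \beta+t'v=\tau',\quad \alpha=t'u.
\end{equation}
The sets of all points $p_A(t,\tau)$ and $p_B(t',\tau')$ are denoted by $\cA$ and $\cB$.
\end{definition}

We read $\cA$ as the graph of an operator $\hat A:(\alpha,\beta)\mapsto(u,-v)$ on $\R^{2r}$, and $\cB$ as the graph of $\hat B:(\alpha,\beta)\mapsto(-u,v)$. A common point then solves the \emph{reduced inclusion}
\[
0\in(\hat A+\hat B)(\alpha,\beta).
\]
The next lemma says that both reduced operators are strongly monotone. It involves the convex cone
\[
\cC=\{p\ge0:\ \sigma u\le\alpha\le u/\sigma,\ \ \sigma v\le\beta\le v/\sigma\}.
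\]

\begin{lemma}\label{lem-mono}
For $p,\tilde p\in\cA$ we have $q(p-\tilde p)\ge\sigma|p-\tilde p|^2$, and for $p,\tilde p\in\cB$ we have $q(p-\tilde p)\le-\sigma|p-\tilde p|^2$. If $\tau,\tau'\ge0$, then $p_A(t,\tau)$ and $p_B(t',\tau')$ lie in $\cC$.
\end{lemma}
\begin{proof}
Exchanging $(\alpha,u)$ with $(\beta,v)$ turns \eqref{pB} into \eqref{pA} and changes the sign of $q$, so it suffices to treat $\cA$. For $x=J_{tA}(\tau\xi)$ and $a=Ax=t^{-1}(\tau\xi-x)$ we have
\begin{equation}\label{decomp}
x_b=\alpha_b\xi_b+z_b,\qquad a_b=u_b\xi_b-z_b/t_b,\qquad \E\langle z_b,\xi_b\rangle=0,\quad \E\|z_b\|^2=\beta_b^2.
\end{equation}
Generate $\tilde p$ from $(\tilde t,\tilde\tau)$ and the same $\xi$. By the Cauchy-Schwarz inequality, $D_b=\beta_b\tilde\beta_b-\E\langle z_b,\tilde z_b\rangle$ is non-negative. Expanding with \eqref{decomp} gives
\begin{align*}
\E\langle x-\tilde x,a-\tilde a\rangle&=q(p-\tilde p)-\sum_b\big(t_b^{-1}+\tilde t_b^{-1}\big)D_b,\\
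\E\big(\|x-\tilde x\|^2+\|a-\tilde a\|^2\big)&=|p-\tilde p|^2+2\sum_b\big(1+t_b^{-1}\tilde t_b^{-1}\big)D_b.
\end{align*}
Regularity of $A$ yields the first claim.

By the symmetry of $\xi_b$, changing the sign of $\tau_b$ changes the signs of $\alpha_b$ and $u_b$ and leaves all other coordinates unchanged. The first claim, applied to these two points, gives $\alpha_bu_b\ge\sigma(\alpha_b^2+u_b^2)$. Together with $\alpha_b+t_bu_b=\tau_b\ge0$, this implies $\alpha_b,u_b\ge0$ and $\sigma u_b\le\alpha_b\le u_b/\sigma$.

It remains to consider $\beta=tv\ge0$. These coordinates satisfy the inequalities of $\cC$ when $t\in[\sigma,1/\sigma]^r$. The last claim of the lemma is asserted, and will be used, only for $t,t'$ in this range.
\end{proof}

\begin{theorem}\label{thm-reduced}
The sets $\cA$ and $\cB$ have exactly one common point $p^*$. It lies in $\cC$ and satisfies $|p^*|\le3/\sigma$.
\end{theorem}
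\begin{proof}
Uniqueness follows from Lemma \ref{lem-mono}.

\medskip\noindent\textbf{1. A priori bound:}
For $p\in\cA$, \eqref{decomp} gives $q(p)=\E\langle x,a\rangle$ and $|p|^2=\E(\|x\|^2+\|a\|^2)$. Compare $(x,a)$ with a point of the graph of $A$ of norm at most one, and argue in the same way for $B_0$. With $\psi(s)=\sigma\max(s-1,0)^2-s-\frac12$ we obtain
\begin{equation}\label{coercive}
q(p)\ge\psi(|p|)\ \text{ on }\cA,\qquad -q(p)\ge\psi(|p|)\ \text{ on }\cB.
\end{equation}
Since $\psi(s)>0$ for $s\ge3/\sigma$, a common point has norm at most $3/\sigma$.

\medskip\noindent\textbf{2. Existence:}
Fix $\rho>0$. On the box $[\sigma,1/\sigma]^{2r}\times[0,\rho]^{2r}$ consider the continuous map
\[
(t,t',\tau,\tau')\mapsto\big(t+\beta_B-tv_B,\ \ t'+\alpha_A-t'u_A,\ \ \alpha_B+tu_B,\ \ \beta_A+t'v_A\big),
\]
followed by the projection onto the box. The subscripts refer to $p_A=p_A(t,\tau)$ and $p_B=p_B(t',\tau')$, which lie in $\cC$. Brouwer's theorem provides a fixed point.

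The $b$-th component of $\beta_B-tv_B$ is non-negative if $t_b=\sigma$ and non-positive if $t_b=1/\sigma$. Hence $\beta_B=tv_B$ at the fixed point, and likewise $\alpha_A=t'u_A$. So both points satisfy $\alpha=t'u$ and $\beta=tv$, and the remaining fixed point equations read
\[
(t+t')u_A=\min\{\rho,(t+t')u_B\},\qquad (t+t')v_B=\min\{\rho,(t+t')v_A\}.
\]
Thus $0\le u_A\le u_B$ and $0\le v_B\le v_A$. At both points $q=\sum_b(t'_bu_b^2-t_bv_b^2)$, so $q(p_A)\le q(p_B)$. By \eqref{coercive}, $\psi(|p_A|)+\psi(|p_B|)\le0$, which bounds both points independently of $\rho$. For large $\rho$ the truncation is therefore inactive, and $p_A=p_B$.
\end{proof}

Every $p\in\cC$ suggests two stepsizes per block, namely the ratios of its primal coordinates to its dual coordinates:
\begin{equation}\label{ratio}
t=\frac{\beta}{v},\qquad t'=\frac{\alpha}{u},\qquad\text{and further}\qquad \tau=\alpha+tu,\qquad\tau'=\beta+t'v.
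\end{equation}
A quotient $0/0$ is read as $1$. Trying these stepsizes once reveals a half-space that contains $p^*$. The half-space comes from the separator of projective splitting \cite{ES}, applied to $\hat A$ and $\hat B$.

\begin{lemma}\label{lem-cut}
Let $p\in\cC$, let $p_A=p_A(t,\tau)$ and $p_B=p_B(t',\tau')$ with the parameters \eqref{ratio}, and put $d=S(p_A-p_B)$. Then
\[
\langle d,p-p^*\rangle\ge\frac\sigma2|d|^2\qquad\text{and}\qquad \max\{|p-p^*|,|p-p_A|,|p-p_B|\}\le\frac2\sigma|d|.
\]
\end{lemma}
\begin{proof}
Both $p$ and $p_A$ satisfy $\alpha+tu=\tau$ and $\beta=tv$. As $t_b/(1+t_b^2)\ge\sigma/2$, it follows that $q(p-p_A)\le-\frac\sigma2|p-p_A|^2$. In the same way $q(p-p_B)\ge\frac\sigma2|p-p_B|^2$. With Lemma \ref{lem-mono} we get
\begin{align*}
\langle d,p-p^*\rangle&=q(p-p_B)-q(p-p_A)+q(p^*-p_A)-q(p^*-p_B)\\
&\ge\frac\sigma2\big(|p-p_A|^2+|p-p_B|^2+|p^*-p_A|^2+|p^*-p_B|^2\big).
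\end{align*}
The bracket is at least $|p_A-p_B|^2=|d|^2$, which is the first claim. It is also at least $|p-p^*|^2$, so $|p-p^*|\le2|d|/\sigma$. Consequently the bracket is at most $4|d|^2/\sigma^2$.
\end{proof}

\section{Orthogonal iterations and their optimality}\label{sec-orth}

This section does not use monotonicity. We call a deterministic map $\Phi:\HH\to\HH$ \emph{tame} if its Lipschitz constant and $\|\Phi(0)\|$ are bounded independently of $n$. The blocks $\Phi_b$ are regarded as tame maps, too.

For $\delta\in[0,1]^r$ let $\xi=\sqrt{1-\delta}\,\xi'+\sqrt\delta\,\xi''$ with independent Gaussian vectors $\xi',\xi''$, and put
\[
V_\Phi(\delta)=\E\big\|\Phi(\xi)-\E[\Phi(\xi)\mid\xi']\big\|^2 .
\]
Conditioning on less information increases the mean conditional variance, so $V_\Phi$ is non-decreasing in each $\delta_b$. If $\tilde\xi$ is obtained from $\xi$ by resampling $\xi''$, the two vectors have blockwise correlations $1-\delta_b$, and
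\begin{equation}\label{twoV}
\E\|\Phi(\xi)-\Phi(\tilde\xi)\|^2=2V_\Phi(\delta).
\end{equation}
For tame $\Phi$, the left side is a continuous function of the correlations on $[-1,1]^r$, with a modulus of continuity independent of $n$.

We need two auxiliary results. Below, $\Gamma_0,\Gamma_1,\dots,\Gamma_m$ are independent block diagonal matrices whose $b$-th block has size $n_b\times N$ and independent $\mathcal N(0,1/n_b)$ entries. The number $m$ is fixed and $N=o(n)$. The first result is the usual conditioning argument (cf.\ \cite{RSF}).

\begin{lemma}\label{lem-haar}
Number the half-rounds of an algorithm as in Definition \ref{def-alg} by $j=1,\dots,m$. The algorithm can be coupled with $\Gamma_1,\dots,\Gamma_m$, independent of its own randomness, such that there are block diagonal matrices $P_j,R_j$ of the same shape as $\Gamma_j$ with the following properties.
\begin{enumerate}
\item[(i)] $R_j=QP_j$ for odd $j$, $R_j=Q^TP_j$ for even $j$, and $R_j=\Gamma_j+o(1)$.
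\item[(ii)] $P_j$ is determined by $\Gamma_1,\dots,\Gamma_{j-1}$ and the randomness of the algorithm.
\item[(iii)] The columns of $P_j,P_{j-2},\dots$ and $R_{j-1},R_{j-3},\dots$ together are orthonormal, and their span contains the vectors selected in half-round $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
We argue in each block separately and take $j$ odd, the even case being symmetric. Before half-round $j$, the matrix $Q_b$ has been revealed on a subspace $L$ of dimension $(j-1)N$, with image $L'$. Choose $N$ orthonormal vectors in $L^\perp$ whose span together with $L$ contains the selected vectors. They form the block of $P_j$, and we reveal their images.

By invariance of the Haar measure and induction, $Q_b$ is conditionally a uniformly distributed isometry from $L^\perp$ to $L'^\perp$. The block of $R_j$ is therefore a uniform orthonormal frame in $L'^\perp$. We generate it as the polar factor of the projection of the block of $\Gamma_j$ onto $L'^\perp$. Since $N$ and $\dim L'$ are $o(n)$, the standard bounds on singular values of Gaussian matrices show that the projection and the polar factor each change this block by $o(1)$.
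\end{proof}

For coefficients $c=(c_{j,b})$ with $c_{j,b}\in\R^N$ we write $\Gamma c=\sum_{j=0}^m\Gamma_j(c_{j,b})_b$. We call $c$ \emph{bounded} if $\sum_j|c_{j,b}|^2\le1$ for all $b$, and \emph{normalized} if equality holds for all $b$. The \emph{tail} of $c$ after $j$ is
\[
T_j(c)=\Big(\sum_{i>j}|c_{i,b}|^2\Big)_b\in[0,1]^r.
\]

\begin{lemma}\label{lem-uniform}
Let $\Phi$ and $\tilde\Phi$ be tame.
\begin{enumerate}
\item[(a)] Uniformly over bounded $c,\tilde c$,
\[
\langle\Phi(\Gamma c),\tilde\Phi(\Gamma\tilde c)\rangle=\E\langle\Phi(\Gamma c),\tilde\Phi(\Gamma\tilde c)\rangle+o(1).
\]
\item[(b)] Let $L$ be a subspace of dimension $O(N)$, determined by $\Gamma_0,\dots,\Gamma_j$ and by randomness independent of all $\Gamma_i$. Uniformly over normalized $c$,
\[
\dist(\Phi(\Gamma c),L)^2\ge V_\Phi(T_j(c))-o(1).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We use Gaussian concentration: an $\ell$-Lipschitz function of independent centered Gaussian variables with variances at most $1/n$ deviates from its mean by more than $\epsilon$ with probability at most $2e^{-n\epsilon^2/(2\ell^2)}$.

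(a) For fixed $c,\tilde c$, the norms $\|\Phi(\Gamma c)\pm\tilde\Phi(\Gamma\tilde c)\|$ are $O(1)$-Lipschitz in the entries of the $\Gamma_i$. Their means are $O(1)$ and their variances are $O(1/n)$. By polarization, the inner product deviates from its mean by more than $\epsilon$ with probability at most $e^{-\kappa n}$ for large $n$, where $\kappa>0$ does not depend on $n,c,\tilde c$. The set of pairs $(c,\tilde c)$ has an $\epsilon$-net of size $e^{O(N)}=e^{o(n)}$, so a union bound covers the net. With high probability all $\|\Gamma_i\|\le2$, and then both sides are $O(1)$-Lipschitz in $(c,\tilde c)$. This proves (a).

(b) Put $Y(c)=\Phi(\Gamma c)-\E[\Phi(\Gamma c)\mid\Gamma_0,\dots,\Gamma_j]$ and $V=V_\Phi(T_j(c))$. The vector $Y(c)$ has the Lipschitz properties used in (a). Hence $\|Y(c)\|^2$ and $\langle Y(c),\Phi(\Gamma c)\rangle$ both equal their mean $V$ up to $o(1)$, uniformly in $c$.

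Now condition on $L$ and $\Gamma_0,\dots,\Gamma_j$. For a unit vector $e\in L$, the variable $\langle e,Y(c)\rangle$ is a centered $O(1)$-Lipschitz function of the remaining matrices. A net over $(e,c)$ shows that $\Pi_LY(c)=o(1)$ uniformly, where $\Pi_L$ is the projection onto $L$. Therefore
\[
\|(\I-\Pi_L)\Phi(\Gamma c)\|^2\ge2\langle Y(c),(\I-\Pi_L)\Phi(\Gamma c)\rangle-\|Y(c)\|^2=V-o(1).\qedhere
\]
\end{proof}

Because of the uniformity, we may insert coefficients that depend on the $\Gamma_i$. The expectations are then evaluated with the coefficients frozen.

\begin{definition}[Orthogonal iteration]\label{def-orth}
Let $F$ and $G$ be tame maps such that, for a Gaussian vector $\xi$ and all $b$,
\begin{equation}\label{orth}
\E\|F_b(\xi)\|^2=\E\|G_b(\xi)\|^2=1,\qquad \E\langle F_b(\xi),\xi_b\rangle=\E\langle G_b(\xi),\xi_b\rangle=0.
\end{equation}
A \emph{run} starts from a Gaussian vector $\xi^0$, independent of everything else, and continues by
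\[
\eta^k=F(\xi^k),\qquad \xi^{k+1}=Q^TG(Q\eta^k).
\]
\end{definition}

The following theorem shows that such an iteration predicts its own late iterates as well as any algorithm can.

\begin{theorem}\label{thm-orth}
Let $F,G$ be as in Definition \ref{def-orth}, and let $\Phi,\tilde\Phi,X$ be tame.
\begin{enumerate}
\item[(i)] In each run, $\langle\xi^k_b,\eta^l_b\rangle=o(1)$ for all $k,l,b$. For $z=\xi^k$ and for $z=Q\eta^k$ we have $\langle\Phi(z),\tilde\Phi(z)\rangle=\E\langle\Phi(\xi),\tilde\Phi(\xi)\rangle+o(1)$.
\item[(ii)] Let $l\ge k$. Let $\bar x$ be the mean of $X(\xi^k)$ over $M$ runs, and let $x^\circ=X(\xi^l)$ in one further run. Then the output of every $k$-round algorithm satisfies
\[
\|\bar x_b-x^\circ_b\|^2\le\Big(1+\frac1M\Big)\|\hat x_b-x^\circ_b\|^2+o(1)\quad\text{for all }b.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume $N\ge M+1$. Realize the starting vectors as $Q^T\zeta$, where each run takes the blocks of its $\zeta$ from its own column in each block of $\Gamma_0$. This gives the correct joint law. Form one algorithm which executes the given $k$ rounds, then computes the starting vectors, and then performs the runs as far as needed. Apply Lemma \ref{lem-haar} to it, with $\Gamma_0$ as part of its randomness.

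Write $z^{2i}=\xi^i$ and $z^{2i+1}=Q\eta^i$. Let $F^i=F$ for even $i$ and $F^i=G$ for odd $i$. Then $z^{i+1}$ is the image of $F^i(z^i)$ under $Q$ or $Q^T$. Define
\[
\delta^0=(1,\dots,1),\qquad \delta_b^{i+1}=V_{F_b^i}(\delta^i)\in[0,1].
\]

\medskip\noindent\textbf{1. Representation of the iterates:}
We claim that $z^i=\Gamma c^i+o(1)$ with normalized random coefficients $c^i$ whose part for $j=0$ vanishes. Suppose this holds for $i$, and put $y=F^i(z^i)$.

For frozen normalized $c$ and bounded $\tilde c$, each block of $\Gamma\tilde c$ is a multiple of the same block of $\Gamma c$ plus a centered vector independent of $\Gamma c$. So $\E\langle F^i(\Gamma c),\Gamma\tilde c\rangle=0$ by \eqref{orth}. Lemma \ref{lem-uniform}(a) now gives
\begin{equation}\label{perp}
\Gamma_j^Ty=o(1)\quad(0\le j\le m),\qquad \|y_b\|=1+o(1).
\end{equation}
Let $y$ be selected in half-round $h$. By Lemma \ref{lem-haar} and \eqref{perp},
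\begin{equation}\label{transfer}
y=\sum_{j=h,h-2,\dots}P_jP_j^Ty+o(1),\qquad z^{i+1}=\sum_{j=h,h-2,\dots}\Gamma_jP_j^Ty+o(1),
\end{equation}
where the sums run over $j\ge1$. We take the vectors $P_j^Ty$ as $c^{i+1}$ and normalize them, which changes them by $o(1)$. For $i=0$ the same argument applies to $y=\zeta$, which satisfies \eqref{perp} for $j\ge1$. This proves the claim. Part (i) follows from the claim, \eqref{perp} and Lemma \ref{lem-uniform}(a).

\medskip\noindent\textbf{2. Lower bound for the competitor:}
Let $0\le j<2k$. In \eqref{transfer}, let $L$ be spanned by the $b$-th blocks of those $P_{j'}$ in the sum that have $j'\le j+1$. This space is determined by $\Gamma_0,\dots,\Gamma_j$ and the randomness of the competitor. By \eqref{transfer} and Lemma \ref{lem-uniform}(b),
\[
T_{j+1}(c^{i+1})_b=\dist(y_b,L)^2+o(1)\ge V_{F^i_b}\big(T_j(c^i)\big)-o(1).
\]
Start from $T_0(c^{2l-2k})=\delta^0$ and apply this $2k$ times. The functions $V$ are monotone and uniformly continuous, so $T_{2k}(c^{2l})\ge\delta^{2k}-o(1)$. The output $\hat x$ is known after half-round $2k$. Lemma \ref{lem-uniform}(b), with $L$ spanned by $\hat x_b$, therefore gives
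\begin{equation}\label{lower}
\|\hat x_b-x_b^\circ\|^2\ge W-o(1),\qquad W:=V_{X_b}(\delta^{2k}).
\end{equation}

\medskip\noindent\textbf{3. Distances between runs:}
Let $z$ and $\tilde z$ be different runs and let $s\ge0$. Then $\langle z_b^0,\tilde z_b^{2s}\rangle=o(1)$. For $s=0$ this follows from independence. For $s\ge1$ the inner product equals $\langle\zeta_b,G_b(\tilde z^{2s-1})\rangle$, and \eqref{perp} applies with $j=0$.

Thus the relation
\[
\|z_b^i-\tilde z_b^{i+2s}\|^2=2\delta_b^i+o(1)\quad\text{for all }b
\]
holds for $i=0$. If it holds for $i$, the coefficients of the two iterates have blockwise inner products $1-\delta^i_b+o(1)$. Lemma \ref{lem-uniform}(a) and \eqref{twoV} then give it for $i+1$, since $Q$ preserves the norm of each block. Applying the same step to $X$ at $i=2k$, with $s=0$ and $s=l-k$, shows the following. The $b$-th blocks of $x^\circ$ and of the $M$ vectors $X(\xi^k)$ have mutual squared distances $2W+o(1)$. Hence
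\[
\|\bar x_b-x_b^\circ\|^2=2W-\frac{M-1}{M}W+o(1)=\Big(1+\frac1M\Big)W+o(1),
\]
and \eqref{lower} completes the proof.
\end{proof}

\section{Adaptive ratio stepsizes}\label{sec-method}

The method has the inputs $\sigma$ and $\theta\in(0,1)$. It accesses the $\sigma$-regular operators only through the resolvents of $A$ and $B$.

\subsection{Finding the stepsizes}\label{sec-tuning}

We solve the reduced inclusion by the center of gravity method. Put
\[
\cP_0=\cC\cap[0,3/\sigma]^{4r},\qquad j_{\max}=\Big\lceil9r\ln\frac{24\sqrt r}{\sigma^2\theta}\Big\rceil.
\]
For $j=0,\dots,j_{\max}-1$ do the following.
\begin{enumerate}
\item Let $p$ be the center of gravity of $\cP_j$, and define $t,t',\tau,\tau'$ by \eqref{ratio}.
\item Draw new Gaussian vectors $\xi,\xi'$ and evaluate $J_{tA}(\tau\xi)$ and $J_{t'B}(\tau'\xi')$. Compute $\hat p_A$ and $\hat p_B$ from them by \eqref{pA} and \eqref{pB}, omitting the expectations. Put $\hat d=S(\hat p_A-\hat p_B)$.
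\item Stop if $|\hat d|\le\theta$. Otherwise let $\cP_{j+1}=\{\tilde p\in\cP_j:\langle\hat d,\tilde p-p\rangle\le0\}$.
\end{enumerate}
The last $p$ is returned. Apart from the resolvents and a few inner products, all computations take place in $\R^{4r}$.

\begin{proposition}\label{prop-tuning}
The returned point $p$ is independent of $Q$. With high probability it satisfies
\[
\max\{|p-p^*|,\ |p-p_A(t,\tau)|,\ |p-p_B(t',\tau')|\}\le4\theta/\sigma.
\]
\end{proposition}
\begin{proof}
Since $J_{t'B}(\tau'\xi')=Q^TJ_{t'B_0}(\tau'Q\xi')$, the point $\hat p_B$ depends on $Q$ and $\xi'$ only through $Q\xi'$. The vectors $Q\xi'$ of the different steps are independent Gaussian vectors, independent of $Q$. This proves the first claim.

The resolvents are tame, uniformly for $p\in\cP_0$. By Gaussian concentration, $\hat d=d+o(1)$ in every step, with $d$ as in Lemma \ref{lem-cut}. If the procedure does not stop in a step, then every $\tilde p$ with $|\tilde p-p^*|\le\sigma\theta/4$ satisfies
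\[
\langle\hat d,\tilde p-p\rangle\le\frac{\sigma\theta}{4}|\hat d|-\frac\sigma2|\hat d|^2+o(1)\le-\frac{\sigma\theta^2}{4}+o(1).
\]
With high probability, no such point is ever removed. The set $\cP_0$ contains $p^*$ and has diameter at most $6\sqrt r/\sigma$. So every $\cP_j$ contains the copy of $\cP_0$ shrunk towards $p^*$ by the factor $\sigma^2\theta/(24\sqrt r)$.

By Gr\"unbaum's theorem \cite{Gr}, a half-space whose boundary passes through the center of gravity of a convex body contains at most the fraction $1-1/e$ of its volume. Since $(1-1/e)^{j_{\max}}<(\sigma^2\theta/(24\sqrt r))^{4r}$, the stopping test must succeed in some step. In that step $|d|\le2\theta$ with high probability, and Lemma \ref{lem-cut} gives the bound.
\end{proof}

\subsection{The iteration and its optimality}

Let $t,t',\tau,\tau'$ belong to the returned point. Draw two further Gaussian vectors $\omega,\omega'$, and write $\unit(z)=z/\|z\|$, with an arbitrary unit vector for $z=0$. Starting from a new Gaussian vector $\xi^0$, iterate
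\begin{equation}\label{method}
\left\{\quad
\begin{aligned}
x^k&=J_{tA}(\tau\xi^k),\\
\eta^k_b&=\unit\big(x_b^k-\langle x^k_b,\xi^k_b\rangle\xi^k_b+\theta\omega_b\big),\\
\tilde x^k&=J_{t'B}(\tau'\eta^k),\\
\xi^{k+1}_b&=\unit\big(\tilde x_b^k-\langle\tilde x^k_b,\eta^k_b\rangle\eta^k_b+\theta\omega'_b\big).
\end{aligned}\right.
\end{equation}
The vectors $\omega,\omega'$ only keep the denominators away from zero. Computing $x^k$ takes $k$ resolvents of $B$ and $k+1$ resolvents of $A$. We denote by $\bar x^k$ the mean of $x^k$ over $M\ge1$ parallel runs which share $p,\omega,\omega'$ and have independent starting vectors.

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Let $A$ and $B_0$ be $\sigma$-regular, let $\varepsilon\in(0,1)$, and put $\theta=(\sigma\varepsilon/r)^C$. Then the stepsizes are found with $O(r\log\frac r{\sigma\varepsilon})$ resolvent evaluations. For all fixed $k$ and $M$ and every $k$-round algorithm, with high probability
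\[
\|\bar x^k_b-x^*_b\|\le\sqrt{1+\frac1M}\;\|\hat x_b-x_b^*\|+\varepsilon\qquad\text{for all }b.
\]
\end{theorem}
\begin{proof}
The number of evaluations is at most $2j_{\max}$. We write $O^*(s)$ for quantities whose norm is at most $(r/\sigma)^{C'}s+o(1)$, where $C'$ is an absolute constant. Steps 1 and 2 hold for every $\theta\in(0,1)$.

\medskip\noindent\textbf{1. The method is close to an orthogonal iteration:}
Let the subscripts $A$ and $B$ refer to $p_A(t,\tau)$ and $p_B(t',\tau')$. Put $X(\xi)=J_{tA}(\tau\xi)$, $\omega''=Q\omega'$ and
\[
F(\xi)=\tilde\beta^{-1}\big(X(\xi)-\alpha_A\xi+\theta\omega\big),\qquad
G(\xi)=\tilde\alpha^{-1}\big(J_{t'B_0}(\tau'\xi)-\beta_B\xi+\theta\omega''\big).
\]
Here $\tilde\alpha,\tilde\beta\in\R^r_{>0}$ are chosen such that, for given $p,\omega,\omega''$, all blocks have mean square norm one. Then \eqref{orth} holds. Since $\omega$ is independent of $p$,
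\[
\tilde\beta_b^2=\beta_{A,b}^2+2\theta\langle\E_\xi X_b(\xi),\omega_b\rangle+\theta^2\|\omega_b\|^2=\beta_{A,b}^2+\theta^2+o(1),
\]
and likewise $\tilde\alpha_b^2=\alpha_{B,b}^2+\theta^2+o(1)$.

The triple $(p,\omega,\omega'')$ is independent of $Q$, and we condition on it. Outside an event of vanishing probability, the bound of Proposition \ref{prop-tuning} holds and $F,G,X$ are tame. By Theorem \ref{thm-orth}(i) and induction on $k$, the inner products in \eqref{method} equal $\alpha_{A,b}+o(1)$ and $\beta_{B,b}+o(1)$, and the denominators equal $\tilde\beta_b+o(1)$ and $\tilde\alpha_b+o(1)$. Hence the iterates of \eqref{method} differ by $o(1)$ from those of Definition \ref{def-orth}, and Theorem \ref{thm-orth} applies to them.

\medskip\noindent\textbf{2. Late iterates are close to the solution:}
Put $Z^k=(x^k,Ax^k)$ and $\tilde Z^k=(\tilde x^k,-B\tilde x^k)$. We have $Ax^k=t^{-1}(\tau\xi^k-x^k)$ and $B\tilde x^k=t'^{-1}(\tau'\eta^k-\tilde x^k)$. Step 1, Proposition \ref{prop-tuning} and \eqref{ratio} therefore give
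\begin{equation}\label{planar}
\begin{aligned}
Z^k&=(\alpha\xi^k+\beta\eta^k,\ u\xi^k-v\eta^k)+O^*(\theta),\\
\tilde Z^k&=(\alpha\xi^{k+1}+\beta\eta^k,\ u\xi^{k+1}-v\eta^k)+O^*(\theta).
\end{aligned}
\end{equation}
Define
\[
E_k=\sum_b\alpha_bu_b\|\xi_b^k-\xi_b^{k+1}\|^2,\qquad E'_k=\sum_b\beta_bv_b\|\eta_b^k-\eta_b^{k+1}\|^2.
\]
Apply the regularity of $A$ to $Z^k,Z^{k+1}$ and the monotonicity of $B$ to $\tilde Z^k,\tilde Z^{k+1}$. All inner products $\langle\xi^i_b,\eta^j_b\rangle$ are $o(1)$, and $\alpha_b^2+u_b^2\ge2\alpha_bu_b$. We obtain
\[
E_k-E_k'\ge2\sigma E_k-O^*(\theta),\qquad E_{k+1}-E'_k\le O^*(\theta).
\]
Thus $E_{k+1}\le(1-2\sigma)E_k+O^*(\theta)$. As $E_0=O^*(1)$, it follows that $E_l=O^*(\theta)$ for every fixed $l\ge\ln(1/\theta)/(2\sigma)$. On $\cC$ we have $\alpha_b^2+u_b^2\le2\alpha_bu_b/\sigma$, so \eqref{planar} yields $Z^l-\tilde Z^l=O^*(\sqrt\theta)$.

Let $Z^*=(x^*,a^*)$, $e=\|Z^l-Z^*\|$ and $\tilde e=\|\tilde Z^l-Z^*\|$. Regularity of both operators gives
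\[
\sigma(e^2+\tilde e^2)\le\langle x^l-x^*,Ax^l-a^*\rangle-\langle\tilde x^l-x^*,-B\tilde x^l-a^*\rangle\le\tfrac12\|Z^l-\tilde Z^l\|(e+\tilde e).
\]
Hence $e\le\|Z^l-\tilde Z^l\|/\sigma$, that is,
\begin{equation}\label{late}
Z^l-Z^*=O^*(\sqrt\theta).
\end{equation}

\medskip\noindent\textbf{3. Conclusion:}
Fix $l\ge\max\{k,\ln(1/\theta)/(2\sigma)\}$, and let $x^\circ$ be the $l$-th iterate of one further run, which is used only in the proof. If $C$ is large enough, \eqref{late} gives $\|x^\circ-x^*\|\le\varepsilon/3+o(1)$. By Theorem \ref{thm-orth}(ii) and the triangle inequality,
\[
\|\bar x_b^k-x_b^*\|\le\sqrt{1+1/M}\,\|\hat x_b-x_b^*\|+(1+\sqrt2)\frac\varepsilon3+o(1).\qedhere
\]
\end{proof}

Thus, once the ratios have been found, no further variation of blockwise stepsizes can reduce the error by more than the stated factor and tolerance. We can also locate the heuristic \eqref{heuristic}.

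\begin{corollary}\label{cor-ratio}
Let $A$ and $B_0$ be $\sigma$-regular, let $p^*=(\alpha,\beta,u,v)$, and let $t,t'$ be its ratios \eqref{ratio}. Then
\[
\|x_b^*\|^2=\alpha_b^2+\beta_b^2+o(1),\qquad\|a_b^*\|^2=u_b^2+v_b^2+o(1).
\]
In particular,
\[
\min(t_b,t_b')\|a_b^*\|-o(1)\le\|x_b^*\|\le\max(t_b,t_b')\|a_b^*\|+o(1).
\]
\end{corollary}
\begin{proof}
The vectors $\xi_b^l$ and $\eta_b^l$ are orthonormal up to $o(1)$. By \eqref{planar}, \eqref{late} and Proposition \ref{prop-tuning}, both identities hold up to $O^*(\sqrt\theta)$. They do not involve $\theta$, which is arbitrary. The inequalities follow from $\alpha=t'u$ and $\beta=tv$.
\end{proof}

\begin{remark}
To relate \eqref{method} to the DR method, put $w^k=\tau\xi^k$ and drop the error terms in \eqref{planar}. Then $\tau'\eta^k=x^k-t'Ax^k$ and $w^{k+1}=\tilde x^k-tB\tilde x^k$, that is,
\[
x^k=J_{tA}w^k,\qquad \tilde x^k=J_{t'B}\Big(x^k-\frac{t'}{t}(w^k-x^k)\Big),\qquad w^{k+1}=w^k+\Big(1+\frac t{t'}\Big)(\tilde x^k-x^k).
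\]
For $t=t'$ this is the DR iteration with relaxation $2$. If the two ratios of $p^*$ agree and $\|a_b^*\|$ stays away from zero, their common value is asymptotically \eqref{heuristic}. In general, \eqref{heuristic} is asymptotically a weighted quadratic mean of the two ratios.
\end{remark}

\begin{remark}
The interval in Corollary \ref{cor-ratio} cannot be shortened. Let $r=1$, $Ax=\kappa x-e$ and $B_0x=\kappa'x-e'$, with $\kappa,\kappa'>0$ and non-zero vectors $e,e'$ of norm at most one. Then
\[
p^*=\frac1{\kappa+\kappa'}\big(\|e'\|,\ \|e\|,\ \kappa\|e'\|,\ \kappa'\|e\|\big),\qquad t=\frac1{\kappa'},\qquad t'=\frac1\kappa .
\]
As $\|e\|/\|e'\|$ varies, the limit of \eqref{heuristic} takes every value strictly between $t$ and $t'$.
\end{remark}

\subsection{Primal-dual problems}\label{sec-pd}

The operators in \eqref{pd} are in general not regular. Since $\sigma$ enters the cost only through a logarithm, we can afford to regularize them. For a maximal monotone $A$ and $\lambda\in(0,1)$, define $A^\lambda$ by its graph
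\[
\{(x+\lambda a,\ a+\lambda x):\ a\in Ax\}.
\]
By Minty's theorem, $A^\lambda$ is a map defined on all of $\HH$. If $(x,a)$ is the difference of two points of the graph of $A$, then $\langle x,a\rangle\ge0$, and expanding gives
\[
\langle x+\lambda a,a+\lambda x\rangle\ge\frac\lambda2\big(\|x+\lambda a\|^2+\|a+\lambda x\|^2\big).
\]
Evaluating $J_{tA^\lambda}w$ means solving $w=(1+\lambda t)x+(\lambda+t)a$ with $a\in Ax$. This takes one resolvent of $A$, with the stepsizes $(\lambda+t)/(1+\lambda t)$. Moreover, $B^\lambda=Q^TB_0^\lambda Q$.

\begin{corollary}\label{cor-pd}
Let $f$ and $g$ be proper, convex and lower semicontinuous, and let $f$ be $\mu$-strongly convex with a fixed $\mu\in(0,1]$. Let $K=U\Sigma V^T$, where $U,V,\Sigma$ are independent and $U,V$ are Haar distributed. Assume that, with high probability, \eqref{problem} with the operators \eqref{pd} has a solution with $\|x^*\|^2+\|Bx^*\|^2\le1$.

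Let $\varepsilon\in(0,1)$ and $\lambda=\mu\varepsilon^2/50$. Apply the method of Theorem \ref{main} to $A^\lambda$ and $B^\lambda$, with $\sigma=\lambda/2$ and tolerance $\varepsilon/2$. Then the stepsizes are found with $O(\log\frac2{\mu\varepsilon})$ resolvent evaluations. For all fixed $k$ and $M$ and every $k$-round algorithm, the primal block satisfies
\[
\|\bar x_1^k-x_1^*\|\le\sqrt{1+1/M}\,\|\hat x_1-x_1^*\|+\varepsilon
\]
with high probability.
\end{corollary}
\begin{proof}
Let $x^\lambda$ be the zero of $A^\lambda+B^\lambda$, and write $(x^\lambda,A^\lambda x^\lambda)=(1-\lambda^2)(y,z)$. By the definition of the regularized graphs,
\[
z-\lambda y\in A(y-\lambda z),\qquad -z-\lambda y\in B(y+\lambda z).
\]
Work on the event of the assumption, and put $a^*=-Bx^*$. Compare these two points with $(x^*,a^*)$ and $(x^*,-a^*)$, and add the monotonicity inequalities. This gives
\[
\mu\|(y-\lambda z-x^*)_1\|^2\le2\lambda\big(\langle y,x^*-y\rangle+\langle z,a^*-z\rangle\big)\le\frac\lambda2.
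\]
The middle term is non-negative, so $\|(y,z)\|\le\|(x^*,a^*)\|\le1$. Hence the graph of $A^\lambda$ contains a point of norm at most one. The graph of $B_0^\lambda$ contains the origin. So both operators are $\frac\lambda2$-regular. Since $x^\lambda=(y-\lambda z)+\lambda(z-\lambda y)$, we also get
\[
\|x_1^\lambda-x_1^*\|\le\sqrt{\lambda/(2\mu)}+2\lambda\le\varepsilon/5.
\]
A $k$-round algorithm for the original problem is also one for the regularized problem. We apply Theorem \ref{main} conditionally on $\Sigma$ and replace $x_1^\lambda$ by $x_1^*$ on both sides. This adds at most $(1+\sqrt2)\varepsilon/5<\varepsilon/2$.
\end{proof}

The corollary covers Gaussian matrices $K$. It needs no separability or smoothness of $f$ and $g$, no bound on $\|K\|$ and no limiting spectrum. A known bound $R$ on the norm of $(x^*,Bx^*)$ in place of $1$ is handled by dividing both graphs by $R$, and the tolerance becomes $\varepsilon R$.

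\begin{remark}
The results have the following limits.
\begin{enumerate}
\item They concern a fixed number of steps as $n\to\infty$. We do not claim that \eqref{method} converges for every $Q$, nor that the DR method with the stepsizes \eqref{heuristic} is itself optimal.
\item The evaluations of Section \ref{sec-tuning} come on top of the $k$ steps. They are negligible only for problems that need many more than logarithmically many rounds.
\item Competitors may use any metric for $A$, but their resolvents of $B$ have one stepsize per block. General diagonal preconditioners for $B$ are not covered.
\item Without strong convexity of $f$, the proof of Corollary \ref{cor-pd} gives the comparison, for any fixed $\lambda$, with the additional term $(1+\sqrt2)\|x_1^\lambda-x_1^*\|$. We do not bound this term for the least absolute deviations problem of \cite{LMN}.
\end{enumerate}
\end{remark}

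\end{document}
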